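# Exact Samples as Fixed Points of Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang (2018) showed that a fixed point of Stein variational gradient descent (SVGD) with $m$ features on $\mathbb R^d$ integrates $md$ Stein functions exactly, provided that a rank condition holds. They left open whether this condition can be met, and with how many particles. We prove that it can be met for random Fourier features and every well-conditioned log-concave target in high dimension. For $d\le m\le\mathrm{poly}(d)$ and bandwidth of order $\sqrt d$, it suffices to take $n=O(m\log m)$ particles, and $m$ are necessary. Moreover, the fixed point can be made of exact samples: there are $n$ dependent draws from the target that form a full-rank fixed point with high probability. They attain the variance of the best control variate from a space of dimension $md\gg n$. On each function of the Stein reproducing kernel Hilbert space their error is $O(\sqrt{\log n}/n)$, with a dimension-free constant. For slightly narrower bandwidths we also prove that they attract SVGD locally. The results follow from a general theorem on coupling samples so that a prescribed space of functions is integrated without error.

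## 1 Introduction

There are two classical ways to represent a distribution $p$ by finitely many points. Monte Carlo draws the points from $p$, which is unbiased for every test function but exact only for constants. Quadrature places the points so that a chosen space of functions is integrated exactly, but gives little control outside that space.

Stein variational gradient descent (Liu and Wang, 2016) moves particles $x_1,\dots,x_n\in\mathbb R^d$ using only the score of $p$ and a kernel $k$. In continuous time,
$$
\dot x_i=\frac1n\sum_{j=1}^n\big[\nabla\log p(x_j)\,k(x_j,x_i)+\nabla_{x_j}k(x_j,x_i)\big].\tag{1}
$$
Liu and Wang (2018) found that its fixed points are quadrature rules. If $k$ has $m$ features, and their values at the particles form a matrix of rank $m$, then a fixed point satisfies $md$ Stein identities exactly. The count is remarkable, because the rank condition appears to need only $m$ particles. They observed it numerically, and noted that they had no guarantee for it. Their error bounds for random features assume that the identities are satisfied, at least approximately.

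Later finite-particle theory has not settled this point. Shi and Mackey (2023) and Banerjee et al. (2025) bound the kernel Stein discrepancy along the dynamics, the latter at rate $n^{-1/2}$. To our knowledge, exact matching has been established only for affine features (Liu et al., 2023) and their images under a change of variables (Balasubramanian et al., 2026). General quadrature theory does not reach the right count either. For $M$ functions, the theorem of Tchakaloff (1957) uses $M+1$ weighted nodes. Reweighting independent samples (Hayakawa et al., 2023) and fitting control variates by least squares (Portier and Segers, 2019) also use more than $M$ points. Here $M=md$. Smaller rules are known for polynomials under product or spherical measures (Kuperberg, 2006; Dillon, 2025), but they rely on algebraic structure.

**Our Results** We construct full-rank fixed points with nearly $m$ particles, and show that they can have the advantages of Monte Carlo as well as those of quadrature.

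*i*) We prove a coupling theorem for an arbitrary finite-dimensional function space $\mathcal F$ (Theorem 1). It gives $n$ equally weighted particles, each with law exactly $p$, that integrate all of $\mathcal F$ exactly with high probability. The required $n$ is governed by the size of the gradients in $\mathcal F$. The dimension of $\mathcal F$ enters only through a logarithm.

*ii*) We apply it to SVGD with random Fourier features (Theorem 3). For every well-conditioned log-concave target in high dimension, full-rank fixed points exist with $n=O(m\log m)$ particles. Their error on each function of the Stein reproducing kernel Hilbert space is $O((mn)^{-1/2})$, compared with the bound $O(m^{-1/2})$ of Liu and Wang. At a constant multiple of the median-heuristic bandwidth, $O(m\log^2m)$ particles suffice and the fixed points are locally attracting.

These are results about fixed points and their neighborhoods. We do not prove that SVGD reaches them from an arbitrary initialization.

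## 2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_s$ for $L^s$ norms. The empirical average over the particles is $\hat\mu f=\frac1n\sum_if(x_i)$. Distances between functions are taken in $L^2(p)$.

**Stein Matching Sets** For $p\propto e^{-V}$, the Stein operator is $\mathcal P\phi=\nabla\phi-\phi\nabla V$. On vector fields we write $\mathcal P^\top v=\nabla^\top v-v^\top\nabla V$. Integration by parts gives
$$
\mathbb E_p[f\,\mathcal P^\top v]=-\mathbb E_p[v^\top\nabla f].\tag{2}
$$
For a kernel proportional to $\sum_{\ell=1}^m\phi_\ell(x)\phi_\ell(x')$, put $g_\ell=\hat\mu(\mathcal P\phi_\ell)\in\mathbb R^d$ and $\Phi=[\phi_\ell(x_i)]_{\ell,i}$. The velocity in (1) is a positive multiple of $\sum_\ell g_\ell\phi_\ell(x_i)$. So $g=0$ gives a fixed point, and a fixed point with $\operatorname{rank}\Phi=m$ has $g=0$. We call the latter a *full-rank* fixed point. The equation $g=0$ says that $\hat\mu f=\mathbb E_pf$ on the *Stein matching set*
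$$
\mathcal F^*=\Big\{c+\sum_{\ell}a_\ell^\top\mathcal P\phi_\ell:\ a_\ell\in\mathbb R^d,\ c\in\mathbb R\Big\}.
$$

**Target Distributions** Let $\gamma=\mathcal N(0,I_d)$.

**Assumption 1.** *The density $p\propto e^{-V}$ is the image of $\gamma$ under a $1$-Lipschitz map $T$. The potential $V$ is $C^2$, with $\|\nabla^2V\|\le\kappa$ everywhere.*

By the contraction theorem of Caffarelli (2000), this holds whenever $I\preceq\nabla^2V\preceq\kappa I$. Convexity is not required. After rescaling, the assumption also covers mixtures of unit-covariance Gaussians with means in a ball of fixed radius (Mikulincer and Shenfeld, 2023). Under Assumption 1, identity (2) is valid for $C^1$ functions that grow at most polynomially together with their derivatives.

**Balanced Random Walks** Couplings with given marginals and a constant sum are studied under the name of complete mixability (Wang and Wang, 2011). Our construction borrows the idea of a martingale confined to the kernel of the constraints from balanced sampling (Deville and Tillé, 2004) and discrepancy theory (Bansal, 2010; Lovett and Meka, 2015). Harshaw et al. (2024) use a regularized form of it. Those walks change the weights of given points and generally end with a residual error. Ours moves the points, which provides $nd$ degrees of freedom, and it cancels the residual.

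## 3 Exact Samples as Fixed Points

Section 3.1 explains the construction and states the general theorem. Section 3.2 draws its consequences for feature-based SVGD. Section 3.3 treats polynomial features, and Section 3.4 gives the main application, to random features. The proofs are in the appendix.

### 3.1 Matching Moments with Exact Samples

Let $\mathcal F\subset L^2(p)$ be a space of $C^1$ functions that contains the constants and has dimension $M+1\ge2$. Write $x_i=T(Z_i(1))$, where $Z_i$ is a Brownian motion. By Itô's formula, the vector of integration errors has the form $\sum_i\int J_i\,dZ_i$, with $M\times d$ matrices $J_i$. We would like to correlate the increments so that $\sum_iJ_i\,dZ_i=0$ while each $Z_i$ remains a Brownian motion. This is possible when $\sum_iJ_iJ_i^\top$ is large compared with each of its terms. That can be expected near time $1$, but it can fail near time $0$, where all particles coincide.

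We therefore split the particles into two groups. Until time $1-\tau$ the groups move independently, and each accumulates a small error. In the remaining time each group cancels the error of the *other* group. That error is a martingale independent of the group's own past, so it can serve as part of the group's driving noise. Thus no drift is introduced, and the marginal laws stay exact.

The required number of particles is determined by one quantity. For $\tau\in(0,\frac12]$ define
$$
S_\tau(f)=\operatorname{Var}\Big(\mathbb E\big[f(T(Z(1)))\,\big|\,Z(1-\tau)\big]\Big),
\qquad
\lambda_\tau(x)=\sup_{f\in\mathcal F\text{ nonconstant}}\frac{|\nabla f(x)|^2}{S_\tau(f)} .
$$
Let $\mathsf U$ be the operator on $L^2(\gamma)$ that multiplies the Hermite component of degree $j$ by $(1-\tau)^{j/2}$. Identify $f$ with $f\circ T$. For centered $f$ we have $S_\tau(f)=\|\mathsf Uf\|_2^2$. Since $(1-(1-\tau)^{j/2})^2\le1-(1-\tau)^j\le j\tau$ and $T$ is $1$-Lipschitz,
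$$
\|f-\mathsf Uf\|_2^2\le\tau\|\nabla f\|_2^2,
\qquad
S_\tau(f)\ge\operatorname{Var}_pf-\tau\|\nabla f\|_2^2.\tag{3}
$$
So $S_\tau$ is a slightly smoothed variance.

**Theorem 1.** *Let $p$ be a positive density that is the image of $\gamma$ under a $1$-Lipschitz map $T$. Let $\eta,\delta\in(0,1]$ and $L\ge1$. Suppose that*
$$
n\ge C_0L\Big(\frac1{\eta^3\tau}+\log\frac{ML}{\delta}\Big),
\qquad
\mathbb E_p(\lambda_\tau-L)_+\le\frac\delta{2n},\tag{4}
$$
*where $C_0$ is an absolute constant. Then there are random points $x_1,\dots,x_n$, each with law $p$, such that:*

1. *With probability at least $1-\delta$, we have $\hat\mu f=\mathbb E_pf$ for all $f\in\mathcal F$.*
2. *For every $f\in L^2(p)$, we have $\operatorname{Var}(\hat\mu f)\le(1+\eta)\operatorname{Var}_p(f)/n$.*
3. *If $H(x)$ is a measurable symmetric $q\times q$ matrix with $\|H(x)\|\le\beta$ and $\|\mathbb E_pH^2\|\le\beta$, then*
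$$\Pr\big(\|\hat\mu H-\mathbb E_pH\|>u\big)\le4q\,e^{-nu^2/(24\beta)},\qquad 0<u\le1.$$

To see the size of $L$, take centered functions $f_1,\dots,f_M$ that are orthonormal for $S_\tau$. Then $\lambda_\tau(x)$ is the top eigenvalue of the $d\times d$ matrix $\sum_k\nabla f_k(x)\nabla f_k(x)^\top$. For spaces of low frequency its trace is of order $M$. If the gradients point in all directions, $L$ is therefore of order $M/d$.

### 3.2 Fixed Points of Feature-based SVGD

Take $\mathcal F=\mathcal F^*$ in Theorem 1. Part 1 gives $g=0$, so the particles are a fixed point. Part 3, applied to the Gram matrix of the features, will give the rank condition.

Part 2 controls every other test function. On any event $\mathcal E$ on which matching holds, subtracting an element of $\mathcal F$ from $f$ does not change the error. Hence
$$
\mathbb E\big[(\hat\mu f-\mathbb E_pf)^2\,\mathbf 1_{\mathcal E}\big]\le\frac{1+\eta}{n}\operatorname{dist}(f,\mathcal F)^2,\qquad f\in L^2(p).\tag{5}
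$$
Up to the factor $1+\eta$, this is the variance of Monte Carlo when the best control variate in $\mathcal F$ is known in advance. Here no coefficients are fitted, and the same particles serve every $f$.

Two examples limit what can be true. First, not every fixed point has full rank. Placing all particles at a maximizer of $p(x)^2\sum_\ell\phi_\ell(x)^2$ gives a fixed point of rank one.

Second, a nearly linear particle count can fail in low dimension, as is classical for equal-weight quadrature. Take $p=\mathcal N(0,1)$ and the features $1,x,\dots,x^{2k-1}$. Matching the moments of orders $2k-2$ and $2k$ forces $x_i^2\ge2k-1$ for some $i$. Then $(2k-1)^{k-1}/n\le(2k-3)!!\le(k-1)^{k-1}$, so $n\ge2^{k-1}$.

### 3.3 Polynomial Features

As a first illustration, let $\mathrm{Poly}(j)$ denote the polynomials of degree at most $j$, and let $\mathcal L=\mathcal P^\top\nabla$. The space $\mathcal F_j=\mathbb R+\mathcal L\,\mathrm{Poly}(j+1)$ consists of the polynomial zero-variance control variates, which go back to Assaraf and Caffarel (1999). Its dimension is of order $d^{j+1}$.

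**Theorem 2.** *Fix $j\ge1$, $\kappa$ and $\eta\in(0,1]$. There is a constant $C$ such that the following holds. Suppose that $p$ satisfies Assumption 1, that $d,n\ge C$, and that $Cd^j\log n\le n\le e^d$. Then there are $n$ random particles, each with law $p$, and an event $\mathcal E$ of probability at least $1-1/n$ on which they integrate $\mathcal F_j$ exactly. They satisfy (5) with $\mathcal F=\mathcal F_j$.*

*If $p$ is any nondegenerate Gaussian, then $\mathcal F_j=\mathrm{Poly}(j+1)$, and on $\mathcal E$ the particles are a full-rank fixed point of SVGD with kernel $(1+x^\top x')^j$.*

This kernel has $m=\binom{d+j}{j}$ features, so $O(m\log m)$ particles suffice.

### 3.4 Random Features

Consider the Gaussian kernel with bandwidth $\sqrt d/\omega$, and its approximation by random Fourier features (Rahimi and Recht, 2007):
$$
k(x,x')=e^{-\omega^2|x-x'|^2/(2d)},\qquad
\hat k(x,x')=\frac2m\sum_{\ell=1}^m\phi_\ell(x)\phi_\ell(x'),\qquad
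\phi_\ell(x)=\cos(w_\ell^\top x+b_\ell).
$$
Here $w_\ell\sim\mathcal N(0,\omega^2I/d)$ and $b_\ell\sim\mathrm{Unif}[0,2\pi]$ are independent. Typical distances under $p$ are of order $\sqrt d$. So $\omega\asymp1$ puts the bandwidth at the median distance, and $\omega^2\asymp\log n$ is the scale of the median heuristic of Liu and Wang (2016). Let $\mathcal H$ be the $\mathbb R^d$-valued reproducing kernel Hilbert space of $k$.

**Theorem 3.** *Fix $\kappa$, $\omega_0>0$, $\eta\in(0,1]$ and an integer $r\ge1$. There is a constant $C$, depending only on these, such that the following holds. Let $p$ satisfy Assumption 1, and let*
$$d\ge C,\qquad m\le d^r,\qquad\omega_0\le\omega\le d^{1/8}.$$
*With probability at least $1-d^{-r}$ over the features, $\dim\mathcal F^*=md+1$, and for every $n$ with*
$$
C\omega^2(\omega^2+\log n)(m+d)\le n\le e^d\tag{6}
$$
*there are random particles $x_1,\dots,x_n$, each with law $p$, and an event $\mathcal E$ of probability at least $1-1/n$, such that:*

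1. *On $\mathcal E$, the particles are a full-rank fixed point of SVGD with kernel $\hat k$.*
2. *The bound (5) holds with $\mathcal F=\mathcal F^*$.*
3. *If $\omega^2\ge C\log d$, then on $\mathcal E$ the configuration has a neighborhood in $\mathbb R^{nd}$ from every point of which SVGD converges exponentially fast to a full-rank fixed point.*

*Furthermore, for every $v\in\mathcal H$, the expectation over the features satisfies*
$$
\mathbb E_{w,b}\operatorname{dist}(\mathcal P^\top v,\mathcal F^*)^2\le\frac{C\omega^2\|v\|_{\mathcal H}^2}{m}.\tag{7}
$$

**Remark** Suppose $m\ge d$. For $\omega\asymp1$, condition (6) allows $n\asymp m\log m$. For $\omega^2\asymp\log d$, it allows $n\asymp m\log^2m$. The rank condition forces $n\ge m$, so both counts are optimal up to logarithmic factors.

Now let $\omega\asymp1$ and $n\asymp m\log m$, and fix $f=c+\mathcal P^\top v$. By (5), (7) and Markov's inequality, with probability at least $0.99$,
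$$
|\hat\mu f-\mathbb E_pf|=O\Big(\frac{\|v\|_{\mathcal H}}{\sqrt{mn}}\Big)=O\Big(\frac{\sqrt{\log n}}{n}\,\|v\|_{\mathcal H}\Big).
$$
The constant does not depend on $d$. The corresponding bound of Liu and Wang (2018) is $O(m^{-1/2})$. It applies to all fixed points that satisfy their assumptions, whereas ours concerns the random fixed point constructed here. Gains of this kind for individual integrands are familiar from control functionals (Oates et al., 2017), which use weights, and from stationary points of the maximum mean discrepancy (Chen et al., 2025).

## 4 Conclusion

In high dimension, the particle count suggested by the moment matching view of SVGD is correct up to logarithmic factors: nearly $m$ particles can satisfy $md$ Stein identities. Exactness also costs almost nothing on other functions, since each particle can remain a sample from the target and the variance grows by at most a factor $1+\eta$.

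Three questions remain. The first is whether the logarithm can be removed. The second is whether local attraction holds at bandwidth of order $\sqrt d$ with the same number of particles. The third is algorithmic. Our construction uses Gaussian integrals that involve the map $T$, and we make no claim that it is efficient for general targets.

## A Proof of Theorem 1

### A.1 Two Lemmas

The first lemma restores the marginal covariances after a projection. It is a block version of an argument of Saunderson et al. (2012). The subscript $ii$ denotes the $i$-th diagonal $d\times d$ block.

**Lemma 4.** *Let $0<\theta\le1/15$. Let $P$ and $R$ be symmetric $kd\times kd$ matrices with $0\preceq P\preceq I$ and $\|P_{ii}\|,\|R_{ii}\|\le\theta$ for all $i$. There is a symmetric block-diagonal $D$, depending continuously on $(P,R)$, such that $\|D-I\|\le5\theta$ and every diagonal block of $(I-P)D(I-P)+R$ is $I_d$.*

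*Proof.* On symmetric block-diagonal matrices define the linear map
$$\Theta(D)_{ii}=P_{ii}D_{ii}+D_{ii}P_{ii}-(PDP)_{ii}.$$
Since $-\|D\|P\preceq PDP\preceq\|D\|P$, we have $\|\Theta(D)\|\le3\theta\|D\|$. The required equation is $D-\Theta(D)=I-\operatorname{diag}(R_{ii})$. A Neumann series solves it, with $\|D-I\|\le4\theta/(1-3\theta)\le5\theta$. ∎

The second lemma extends the matrix Bernstein inequality of Tropp (2012) to adaptively correlated Brownian motions. For scalar functions of jointly Gaussian vectors, inequality (8) below is due to Chen et al. (2015). We use the theorem of Lieb (1973) that $Y\mapsto\operatorname{tr}\exp(S+\log Y)$ is concave on positive definite matrices, for each symmetric $S$.

**Lemma 5.** *Let $Z_1,\dots,Z_k$ be standard $d$-dimensional Brownian motions on $[0,1]$ in a common filtration. Suppose that their joint quadratic variation is $\Gamma(s)\,ds$ with $\Gamma(s)\preceq2I$. Let $H$ be a measurable function from paths to symmetric $q\times q$ matrices, with $\|H\|\le\beta$ and $\|\mathbb EH^2\|\le\beta$. Then for $0<u\le1$,*
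$$
\Pr\Big(\Big\|\frac1k\sum_iH(Z_i)-\mathbb EH\Big\|>u\Big)\le2q\,e^{-ku^2/(8\beta)}.
$$

*Proof.* We first show that every bounded symmetric matrix functional $F$ satisfies
$$
\mathbb E\operatorname{tr}\exp\Big(\frac12\sum_iF(Z_i)\Big)\le\operatorname{tr}\exp\Big(\frac k2\log\mathbb Ee^{F}\Big).\tag{8}
$$
Let $Y_i(s)$ be the conditional expectation of $e^{F(Z_i)}$ given the path of $Z_i$ up to time $s$. Its spectrum stays in a compact subset of $(0,\infty)$. By martingale representation, $dY_i=\sum_aN_{ia}\,dZ_i^a$. In particular, $Y_i$ is also a martingale in the common filtration.

Put $S=\frac12\sum_i\log Y_i$. For $\alpha=(i,a)$, let $D_\alpha$ and $E_\alpha$ be the first and second derivatives of $t\mapsto\log(Y_i+tN_{ia})$ at $t=0$. Let $\mathcal Q$ be the Hessian of the convex function $\operatorname{tr}\exp$ at $S$. Since $\Gamma_{ii}=I_d$, Itô's formula gives the drift of $\operatorname{tr}e^S$ as
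$$
\frac18\sum_{\alpha,\alpha'}\Gamma_{\alpha\alpha'}\mathcal Q(D_\alpha,D_{\alpha'})+\frac14\sum_\alpha\operatorname{tr}(e^SE_\alpha)
\le\frac14\sum_\alpha\Big[\mathcal Q(D_\alpha,D_\alpha)+\operatorname{tr}(e^SE_\alpha)\Big].
$$
The inequality holds because $\Gamma\preceq2I$ and the matrix $[\mathcal Q(D_\alpha,D_{\alpha'})]$ is positive semidefinite. Each bracket is the second derivative at $t=0$ of
$$\operatorname{tr}\exp\big(S-\log Y_i+\log(Y_i+tN_{ia})\big),$$
which is nonpositive by Lieb's theorem. So $\operatorname{tr}e^S$ is a bounded supermartingale, which proves (8).

Now take $F=\pm t(H-\mathbb EH)$ with $t=u/(2\beta)$. Then $\|F\|\le1$, so $\mathbb Ee^F\preceq I+\mathbb EF^2\preceq(1+t^2\beta)I$. By (8) and Markov's inequality, each one-sided deviation has probability at most $q\exp(\frac k2(t^2\beta-tu))=qe^{-ku^2/(8\beta)}$. ∎

### A.2 The Coupling

**Step 1: one particle.** Choose centered $f_1,\dots,f_M\in\mathcal F$ that are orthonormal for $S_\tau$, and put $\psi=(f_1,\dots,f_M)\circ T$. This map is locally Lipschitz, and its $M\times d$ Jacobian satisfies $\|\nabla\psi\|^2\le\lambda_\tau\circ T$ almost everywhere. Write $\varepsilon=\mathbb E_p(\lambda_\tau-L)_+$ and $s_0=1-\tau$. For a Brownian motion $Z$, the Clark–Ocone formula reads
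$$
\psi(Z(1))=\int_0^1J(s)\,dZ(s),\qquad J(s)=\mathbb E[\nabla\psi(Z(1))\mid Z(s)].
$$
The process $J$ is a continuous martingale with $\mathbb E|J(1)|^2\le M(L+\varepsilon)\le2ML$. The matrix $\mathbb EJ(s)J(s)^\top$ is nondecreasing in $s$. By the choice of basis, its integral over $[0,s_0]$ is $I$. Therefore
$$
\mathbb EJ(s)J(s)^\top\succeq I\qquad\text{for }s\ge s_0.\tag{9}
$$
Let $\mathcal T$ be the event that $\sup_s\|J(s)\|^2\le2L$. Jensen's inequality gives
$$\|J(s)\|^2\le L+\mathbb E\big[(\lambda_\tau(T(Z(1)))-L)_+\,\big|\,Z(s)\big].$$
By Doob's maximal inequality,
$$
\Pr(\mathcal T^c)\le\varepsilon/L,\qquad\mathbb E\big[\|J(s)\|^2\mathbf 1_{\mathcal T^c}\big]\le2\varepsilon\le\tfrac12.\tag{10}
$$

**Step 2: construction.** Put $\theta=\eta/15$. By (4), we may assume that $n\ge48L/(\tau\theta^3)$. Split the indices into groups $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Divide each of $[0,s_0]$ and $[s_0,1]$ into $N$ equal steps. All coefficients below are evaluated at the start of a step and held fixed during it.

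Take four independent standard Brownian motions $W^A,W^B,\bar W^A,\bar W^B$, each with $d$ coordinates per particle of its group. We describe the stacked process $Z^A=(Z_i)_{i\in A}$. The construction of $Z^B$ is symmetric. Let $J_i$ be the martingale of Step 1 evaluated along $Z_i$. Let $\mathbf J=[J_i]_{i\in A}$ be the $M\times|A|d$ matrix that they form, and let $G=\mathbf J\mathbf J^\top$.

*First phase.* Call a step in $[0,s_0]$ *good* if $\|J_i\|^2\le2L$ for all $i\in A$. On a good step put
$$\zeta=2L/\theta,\qquad P=\mathbf J^\top(G+\zeta I)^{-1}\mathbf J.$$
Then $0\preceq P\preceq I$ and $\|P_{ii}\|\le\theta$. Take $D$ from Lemma 4 with $R=0$, and set
$$
dZ^A=(I-P)D^{1/2}\,dW^A,\qquad K^A=\mathbf J(I-P)D^{1/2}.
$$
Thus $\mathbf J\,dZ^A=K^A\,dW^A$. The matrix $\mathbf J(I-P)=\zeta(G+\zeta I)^{-1}\mathbf J$ has singular values of the form $\zeta y/(y^2+\zeta)\le\sqrt\zeta/2$. Hence $\|K^A\|^2\le L/\theta$. On a step that is not good, set $dZ^A=dW^A$ and $K^A=0$. This phase uses only $W^A$.

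*Second phase.* Let $\rho=s_0/\tau$, and replay the noise of the other group as
$$\widetilde W^B(s)=\rho^{-1/2}\,W^B(\rho(s-s_0)).$$
Call a step in $[s_0,1]$ *good* if $\|J_i\|^2\le2L$ for all $i\in A$ and $G\succeq(n/48)I$. If the $j$-th step is good, take $K^B$ from the $j$-th step of the first phase of group $B$, and put
$$
P=\mathbf J^\top G^{-1}\mathbf J,\qquad U=-\sqrt\rho\;\mathbf J^\top G^{-1}K^B.
$$
Then $P$ is an orthogonal projection with $\|P_{ii}\|\le96L/n\le\theta$, and $\|U\|^2\le48L/(\tau n\theta)\le\theta^2$. Take $D$ from Lemma 4 with $R=UU^\top$, and set
$$
dZ^A=U\,d\widetilde W^B+(I-P)D^{1/2}\,d\bar W^A.
$$
Since $\mathbf J(I-P)=0$, the increment over this step satisfies
$$
\mathbf J\,\Delta Z^A=-K^B\,\Delta W^B,\tag{11}
$$
where the right side refers to the $j$-th step of the first phase. On a step that is not good, set $dZ^A=d\bar W^A$.

**Step 3: marginal laws.** Give group $A$ the filtration that reveals $W^A$ during $[0,s_0]$, and then $\widetilde W^B$ and $\bar W^A$ during $[s_0,1]$. These processes are independent, so they are Brownian motions in this filtration. The matrix $K^B$ for the $j$-th step depends only on $W^B$ before that step, so all coefficients are adapted.

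The covariance rate of $Z^A$ has identity diagonal blocks, and it is at most $(1+5\theta+\theta^2)I\preceq2I$. By Lévy's characterization, each $Z_i$ with $i\in A$ is a standard Brownian motion, and Lemma 5 applies to the group. The same holds for group $B$ in its own filtration. No common filtration for the two groups is needed.

Put $x_i=T(Z_i(1))$. Each $x_i$ has law $p$. Both groups have at least $n/3$ members, so part 3 follows from Lemma 5 and a union bound.

**Step 4: all steps are good with probability at least $1-\delta$.** By (4) and (10), the events $\mathcal T_i$ hold for all $n$ particles, except with probability $\delta/2$. It remains to bound $G$ from below, with a failure probability that does not depend on $N$.

The function $s\mapsto\mathbb E|J(s)|^2$ is continuous, nondecreasing and at most $2ML$. Partition $[s_0,1]$ into at most $257ML$ intervals, on each of which it increases by at most $1/128$. Fix one such interval $[a,b]$ and one group, of size $k$. Put
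$$\Delta_i=\sup_{s\in[a,b]}\|J_i(s)-J_i(a)\|^2.$$
Doob's $L^2$ inequality gives $\mathbb E\Delta_i\le1/32$, and $\Delta_i\le8L$ on $\mathcal T_i$. By (9) and (10), the matrix $H_i=J_i(a)J_i(a)^\top\mathbf 1_{\mathcal T_i}$ has mean $\bar H\succeq\frac12I$.

Apply Lemma 5 to $\bar H^{-1/2}H_i\bar H^{-1/2}$ with $\beta=4L$ and $u=1/2$. Apply it also to $\Delta_i\mathbf 1_{\mathcal T_i}$ with $\beta=8L$ and $u=1/32$. Except with probability $4Me^{-cn/L}$, for an absolute $c>0$, we obtain
$$\sum_iH_i\succeq\frac k4I,\qquad\sum_i\Delta_i\mathbf 1_{\mathcal T_i}\le\frac k{16}.$$
If all $\mathcal T_i$ also hold, then for every $s\in[a,b]$,
$$
\sum_iJ_i(s)J_i(s)^\top\succeq\frac12\sum_iH_i-\sum_i\Delta_i\,I\succeq\frac k{16}I\succeq\frac n{48}I.
$$
For $C_0$ large enough, the union bound over the intervals and the two groups costs at most $\delta/2$.

**Step 5: the matching error.** If all steps are good, then by (11) the increments $\mathbf J\,\Delta Z$ sum to zero over both phases and both groups. The sum $\sum_i\psi(Z_i(1))$ differs from the sum of these increments by
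$$
e_N=\sum_i\int_0^1\big(J_i(s)-J_i(\underline s)\big)\,dZ_i(s),
$$
where $\underline s$ is the start of the step containing $s$. Martingale increments are orthogonal and each step has length at most $1/N$, so
$$\int_0^1\mathbb E|J(s)-J(\underline s)|^2ds\le2ML/N.$$
The Itô isometry within each group gives $\mathbb E|e_N|^2\le8nML/N$. Hence, for every $u>0$,
$$
\Pr\Big(\Big|\sum_i\psi(Z_i(1))\Big|>u\Big)\le\delta+\frac{8nML}{Nu^2}.\tag{12}
$$

**Step 6: variance.** For $f\in L^2(p)$, martingale representation gives $f(x_i)-\mathbb E_pf=\int_0^1h_i^\top dZ_i$, with $\mathbb E\int_0^1|h_i|^2ds=\operatorname{Var}_pf$. Split the sum over $i$ as $Y_1+Y_2+Y_3$. Here $Y_1$ is the contribution of the first phase, $Y_2$ that of $\bar W^A,\bar W^B$, and $Y_3$ that of the replayed noises.

Conditionally on $(W^A,W^B)$, the term $Y_2$ is an Itô integral with respect to the independent pair $(\bar W^A,\bar W^B)$. So it is orthogonal to $Y_1$. Since $\|(I-P)D^{1/2}\|^2\le1+5\theta$,
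$$\mathbb E(Y_1+Y_2)^2\le(1+5\theta)\,n\operatorname{Var}_pf.$$
The bound $\|U\|\le\theta$, used in each group separately, gives $\mathbb EY_3^2\le2\theta^2n\operatorname{Var}_pf$. Part 2 follows because $(\sqrt{1+5\theta}+\sqrt2\,\theta)^2\le1+15\theta=1+\eta$.

**Step 7: the limit.** As $N\to\infty$, the joint laws of $(x_1,\dots,x_n)$ all have marginals $p$. A subsequence therefore converges weakly to a law with the same marginals. By Lusin's theorem, any measurable $F$ agrees with a continuous function outside a set of arbitrarily small $p$-measure. So $\hat\mu F$ converges in distribution along this subsequence.

Part 2 passes to the limit by Fatou's lemma, and part 3 by the portmanteau theorem. Applying the portmanteau theorem to (12), and then letting $u\downarrow0$, gives part 1. ∎

## B Proof of Theorem 2

### B.1 Consequences of Assumption 1

In this appendix and the next, $c$ and $C$ denote positive constants that depend only on the parameters fixed in the theorem. We translate so that $\mathbb E_px=0$. This changes neither the polynomial spaces nor the law of the random features.

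The Gaussian Poincaré inequality in $L^s$ (Pisier, 1986) states that
$$
\|f-\mathbb Ef\|_s\le C_s\|\nabla f\|_s\qquad(s\ge2),\qquad C_2=1.\tag{13}
$$
It passes from $\gamma$ to $p$ through $T$, as does Gaussian concentration. Therefore $\operatorname{Cov}_p(x)\preceq I$, the second moment $R^2=\mathbb E_p|x|^2$ is at most $d$, and $\Pr(|x|\ge\sqrt d+u)\le e^{-u^2/2}$. For independent $x,x'\sim p$, it follows that
$$
\|a^\top x\|_s\le C_s|a|,\qquad\big\||x|^2-R^2\big\|_s+\|x^\top x'\|_s\le C_s'\sqrt d.\tag{14}
$$
Let $\Omega=\{|x|\le4\sqrt d\}$. For each fixed $s$ and all large $d$,
$$
\mathbb E_p\big[(d+|x|)^s\mathbf 1_{\Omega^c}\big]\le e^{-4d}.\tag{15}
$$
Integration by parts gives $\mathbb E\nabla V=0$, $\mathbb E\nabla V\nabla V^\top=\mathbb E\nabla^2V$ and $\mathbb E\,x^\top\nabla V=d$. These imply, in turn,
$$
|\nabla V(x)|\le\kappa(|x|+\sqrt d),\qquad\|a^\top\nabla V\|_2^2\le\kappa|a|^2,\qquad R^2\ge d/\kappa.\tag{16}
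$$

### B.2 Polynomials

Every $u\in\mathrm{Poly}(i)$ satisfies
$$
\|\nabla u\|_2^2\le\kappa i\,\|u\|_2^2,\qquad\|\mathcal Lu\|_2^2\le\kappa i\,\|\nabla u\|_2^2.\tag{17}
$$
We prove this by induction on $i$, the case $i=0$ being trivial. Bochner's identity is
$$\|\mathcal Lu\|_2^2=\|\nabla^2u\|_2^2+\mathbb E[\nabla u^\top\nabla^2V\nabla u].$$
Together with the first bound in degree $i-1$, it gives the second bound in degree $i$. The first then follows from $\|\nabla u\|_2^2=-\mathbb E[u\,\mathcal Lu]$.

Expand $u(x)$ in its Taylor series about a point $y\sim p$, and average over $y$. Cauchy–Schwarz and (17) give
$$
|u(x)|\le\sum_{l\le i}\frac1{l!}\|\nabla^lu\|_2\,\big(\mathbb E|x-y|^{2l}\big)^{1/2}\le C(\sqrt d+|x|)^i\|u\|_2.\tag{18}
$$
By summing squares over components, (17) and (18) also hold for tensor-valued polynomials.

Let $f=\mathcal Lu$ with $u\in\mathrm{Poly}(j+1)$. By (13), $\|\nabla u\|_2^2=-\mathbb E[(u-\mathbb Eu)f]\le\|\nabla u\|_2\|f\|_2$, so $\|\nabla u\|_2\le\|f\|_2$. Since $\nabla f=\mathcal L\nabla u-\nabla^2V\nabla u$, the bounds (17) give $\|\nabla f\|_2\le C\|f\|_2$. By (3), a small constant $\tau$ then ensures $S_\tau(f)\ge\frac12\|f\|_2^2$. By (16)–(18),
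$$
|\nabla f(x)|\le\sqrt d\,|\nabla^3u|+|\nabla V|\,|\nabla^2u|+\kappa|\nabla u|\le C(\sqrt d+|x|)^j\|f\|_2.
$$
Thus $\lambda_\tau(x)\le C(d+|x|^2)^j$. By (15) and $n\le e^d$, condition (4) holds with $L=Cd^j$ and $\delta=1/(2n)$. Theorem 1 gives the first assertion.

For Gaussian $p$, an affine change of variables reduces the claim to $p=\gamma$. The operator $\mathcal L$ maps $\mathrm{Poly}(j+1)$ into its centered part, and its kernel consists of the constants. Hence $\mathcal F_j=\mathrm{Poly}(j+1)$. The features of $(1+x^\top x')^j$ span $\mathrm{Poly}(j)$, so $\mathcal F^*\subseteq\mathcal F_j$ and matching gives $g=0$.

For the rank, let $\phi$ be the vector formed by an orthonormal basis of $\mathrm{Poly}(j)$, and put $H=\phi\phi^\top\mathbf 1_\Omega$. By (15) and (18), $\frac12I\preceq\mathbb EH\preceq I$ and $\|H\|\le Cd^j$. Part 3 of Theorem 1 gives $\hat\mu H\succ0$, except with probability $1/(2n)$. This implies the rank condition. ∎

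## C Proof of Theorem 3

For $a=(a_1,\dots,a_m)\in(\mathbb R^d)^m$, write
$$
v_a=\sum_\ell a_\ell\phi_\ell,\qquad f_a=\mathcal P^\top v_a,\qquad|a|_*^2=\sum_\ell\big(|a_\ell|^2+(w_\ell^\top a_\ell)^2\big).
$$
With $\vartheta_\ell=w_\ell^\top x+b_\ell$, direct differentiation gives
$$
\nabla(a_\ell^\top\mathcal P\phi_\ell)=-\cos\vartheta_\ell\,\nabla^2Va_\ell+w_\ell\big[(a_\ell^\top\nabla V)\sin\vartheta_\ell-(w_\ell^\top a_\ell)\cos\vartheta_\ell\big].\tag{19}
$$
Call an event for the features *typical* if its complement has probability $O(d^{-r-1})$. We use a bounded number of such events, so for large $d$ their intersection has probability at least $1-d^{-r}$.

By standard Gaussian norm bounds, it is typical that $\max_\ell|w_\ell|\le2\omega$ and that the matrix with rows $w_\ell^\top$ has norm at most $C\omega\sqrt{(m+d)/d}$. On this event, (16) and (19) give
$$
\|\nabla(a_\ell^\top\mathcal P\phi_\ell)\|_2^2\le C\omega^2\big(|a_\ell|^2+(w_\ell^\top a_\ell)^2\big),\tag{20}
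$$
$$
|\nabla f_a(x)|^2\le C\omega^2(m+d)\big(1+|x|^2/d\big)\,|a|_*^2.\tag{21}
$$

### C.1 Conditioning of the Stein Features

The main task is a lower bound on $S_\tau(f_a)$.

**Lemma 6.** *There is a constant $c_0>0$ such that, with $\tau=c_0/\omega^2\le\frac12$, the following is typical. For all $a\in(\mathbb R^d)^m$ and $y\in\mathbb R^m$,*
$$
S_\tau(f_a)\ge c|a|_*^2,\qquad\Big\|\sum_\ell y_\ell\phi_\ell\Big\|_2^2\ge c|y|^2.
$$

The features can be strongly correlated through their components of low degree, so we test them against their components of high degree. That such components bound the smallest eigenvalue from below is a known principle for random feature models; see, for example, Montanari and Zhong (2022).

*Proof.* **Test functions.** Consider one feature, and write $w=\omega\xi/\sqrt d$ with $\xi\sim\gamma$. Put $\sigma=\omega R/\sqrt d$ and $z=\xi^\top x/R$. Then $w^\top x=\sigma z$, and $\omega/\sqrt\kappa\le\sigma\le\omega$. With $\mathrm{He}_l$ the monic Hermite polynomials, define the Hermite tails
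$$
E_j(z)=e^{ib}\Big(e^{i\sigma z}-e^{-\sigma^2/2}\sum_{l<j}\frac{(i\sigma)^l}{l!}\mathrm{He}_l(z)\Big).
$$
Let $\nu=12r+16$, $\chi=\operatorname{Re}E_\nu$ and $\tilde\chi=\operatorname{Im}E_{\nu+1}$. Then $\tilde\chi'=\sigma\chi$. All derivatives of $\chi$ and $\tilde\chi$ of order less than $\nu$ have mean zero under $\mathcal N(0,1)$. Also
$$
|\chi^{(l)}(z)|+|\tilde\chi^{(l)}(z)|\le C\omega^l(1+|z|)^\nu,\qquad0\le l\le2\nu.\tag{22}
$$
Regard $x$ as a function on Gaussian space through $T$. Define $Q:L^2(\gamma)\to\mathbb R^{d+2}$ by
$$
QF=\mathbb E\big[F\cdot\big(\chi(z),\ \tilde\chi(z),\ \chi(z)x\big)\big].
$$
Write $Q_\ell$ for the operator of the $\ell$-th feature. By (14), (22) and Hölder's inequality, $\|Q_\ell\|\le C$ whenever $|w_\ell|\le2\omega$.

**Each test detects its own feature.** Let $\varphi(z)=\cos(\sigma z+b)\chi(z)$ and $\alpha=\mathbb E_x\varphi(z)$. For a standard normal variable $N$, orthogonality of the Hermite polynomials gives
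$$
\mathbb E\varphi(N)=\sum_{l\ge\nu}e^{-\sigma^2}\frac{\sigma^{2l}}{l!}\cos^2(b+l\pi/2)\ge c.
$$
Indeed, the sum is a convex combination of the even and odd parts of a Poisson tail. Both parts are positive and continuous in $\sigma\ge\omega_0/\sqrt\kappa$, and both tend to $\frac12$ as $\sigma\to\infty$.

Fix $b$. Then $\mathbb E_\xi\alpha=\mathbb E\varphi(N|x|/R)$, which is within $C\omega/\sqrt d$ of $\mathbb E\varphi(N)$ by (14) and (22). Since $\operatorname{Cov}_p(x)\preceq I$,
$$
|\nabla_\xi\alpha|=R^{-1}\big|\mathbb E_x[\varphi'(z)x]\big|\le R^{-1}\|\varphi'(z)\|_2\le C\omega d^{-1/2}(1+|\xi|/R)^\nu.
$$
So (13), applied in the variable $\xi$, gives $\|\alpha-\mathbb E_\xi\alpha\|_s\le Cd^{-1/4}$ for $s=8r+4$. By Markov's inequality and a union bound, it is typical that $\alpha\ge c$ for all $m$ features.

The first coordinate of $Q_\ell\phi_\ell$ is this $\alpha$. Next let $F=a_\ell^\top\mathcal P\phi_\ell$. Identity (2) gives
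$$
\mathbb E[F\tilde\chi]=-\alpha\,w_\ell^\top a_\ell,\qquad
\mathbb E[F\chi x]=-\alpha a_\ell-(w_\ell^\top a_\ell)\,\mathbb E[\phi_\ell\,\sigma^{-1}\chi'x].
$$
The last expectation has norm at most $C$. Hence $|Q_\ell F|^2\ge c(|a_\ell|^2+(w_\ell^\top a_\ell)^2)$. By (3) and (20), $\|F-\mathsf UF\|_2^2$ is at most $Cc_0(|a_\ell|^2+(w_\ell^\top a_\ell)^2)$. Choosing $c_0$ small, we obtain
$$
|Q_\ell\phi_\ell|\ge c,\qquad|Q_\ell\mathsf U(a_\ell^\top\mathcal P\phi_\ell)|^2\ge c\big(|a_\ell|^2+(w_\ell^\top a_\ell)^2\big).\tag{23}
$$

**Each test nearly annihilates any fixed function.** Fix $x,x'$ and $b$. As functions of $\xi$, the variables $z$ and $z'=\xi^\top x'/R$ are jointly Gaussian. Write their covariance matrix as $I_2+\Delta$. By (14), $\Delta$ has $L^s(p\otimes p)$ norm $O(d^{-1/2})$ for each fixed $s$.

For $t\in[0,1]$, let $\Psi(t)$ be the expectation of $\chi\otimes\chi$ under $\mathcal N(0,I_2+t\Delta)$. Gaussian interpolation gives
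$$
\Psi^{(j)}(t)=\mathbb E\Big[\Big(\frac12\sum_{i,i'=1}^2\Delta_{ii'}\partial_i\partial_{i'}\Big)^j(\chi\otimes\chi)\Big].
$$
At $t=0$, each term contains a product $\mathbb E\chi^{(l)}(N)\,\mathbb E\chi^{(l')}(N)$ with $l+l'=2j$. This product vanishes if $j<\nu$. Taylor's theorem and (22) therefore give
$$
|\mathbb E_\xi[\chi(z)\chi(z')]|\le C(\omega^2\|\Delta\|)^\nu(1+\|\Delta\|)^\nu.
$$
The same bound holds for $\tilde\chi$.

For a fixed $F\in L^2(\gamma)$, the quantity $\mathbb E_\xi|QF|^2$ is the integral of $F\otimes F$ against the kernel
$$(1+x^\top x')\,\mathbb E_\xi[\chi(z)\chi(z')]+\mathbb E_\xi[\tilde\chi(z)\tilde\chi(z')].$$
By Cauchy–Schwarz, (14) and $\omega^2\le d^{1/4}$,
$$
\mathbb E_\xi|QF|^2\le Cd^{1/2-\nu/4}\|F\|_2^2.\tag{24}
$$

**Combining the features.** Associate with feature $\ell'$ the following $2d+3$ functions: $\phi_{\ell'}$, the $d$ coordinates of $\mathsf U\mathcal P\phi_{\ell'}$, and its $d+2$ test functions. Each has expected squared norm at most $C$, and each is independent of feature $\ell\ne\ell'$. Sum $|Q_\ell F|^2$ over these functions and over all pairs $\ell\ne\ell'$. By (24), the sum has expectation at most
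$$Cm^2d^{3/2-\nu/4}\le Cd^{-r-2}.$$
So it is typical that the sum is at most $1/d$.

Let $\mathbf Q=(Q_1,\dots,Q_m)$ be the stacked operator. The diagonal blocks of $\mathbf Q\mathbf Q^*$ have norm at most $C$, and its off-diagonal part has Frobenius norm at most $d^{-1/2}$. Hence $\|\mathbf Q\|\le C$. Separating diagonal and off-diagonal terms in the same way, and using (23), we get
$$
|\mathbf Q\mathsf Uf_a|\ge(c-d^{-1/2})|a|_*,\qquad\Big|\mathbf Q\sum_\ell y_\ell\phi_\ell\Big|\ge(c-d^{-1/2})|y|.
$$
Since $f_a$ is centered, $S_\tau(f_a)=\|\mathsf Uf_a\|_2^2$. The lemma follows for large $d$. ∎

### C.2 Matching and Rank

By Lemma 6, the map $a\mapsto f_a$ is injective, so $\dim\mathcal F^*=md+1$. Together with (21), the lemma gives
$$\lambda_\tau(x)\le C\omega^2(m+d)(1+|x|^2/d).$$
Choose $L=C\omega^2(m+d)$ large enough that this bound is at most $L$ on $\Omega$. By (15), $\mathbb E_p(\lambda_\tau-L)_+\le e^{-4d}$. Since $M=md$ and $1/\tau=\omega^2/c_0$, condition (6) implies (4) with $\delta=1/(4n)$. Take the particles given by Theorem 1. They satisfy $g=0$ except with probability $1/(4n)$, and (5) holds.

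Let $\phi=(\phi_1,\dots,\phi_m)^\top$ and $\Sigma=\mathbb E_p\phi\phi^\top$. Lemma 6 gives $\Sigma\succeq cI$. So the matrix $H=\Sigma^{-1/2}\phi\phi^\top\Sigma^{-1/2}$ has mean $I$ and satisfies $\|H\|\le Cm$ and $\|\mathbb EH^2\|\le Cm$. By part 3 of Theorem 1, $\hat\mu H\succeq\frac12I$ except with probability $1/(4n)$. On this event $\operatorname{rank}\Phi=m$. This proves parts 1 and 2.

### C.3 Local Attraction

Assume $\omega^2\ge C\log d$. We first show that it is typical that, for all $a$,
$$
\|v_a\|_2^2\le C|a|_*^2,\qquad\|\nabla f_a\|_2^2\le C\omega^2|a|_*^2.\tag{25}
$$
The diagonal blocks of these two quadratic forms satisfy the bounds, by $|\phi_\ell|\le1$ and (20). By (19), each entry of an off-diagonal block is bounded by a sum of at most $d^{O(1)}$ terms of the form
$$d^{O(1)}\,\big|\mathbb E_x\big[F(x)e^{i(w_\ell\pm w_{\ell'})^\top x}\big]\big|.$$
Here $F$ is a product of at most two entries of $\nabla V$ and $\nabla^2V$. It does not depend on the features, and $\|F\|_2\le Cd$. For $\ell\ne\ell'$,
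$$
\mathbb E_w\big|\mathbb E_x[Fe^{i(w_\ell\pm w_{\ell'})^\top x}]\big|^2
=\mathbb E_{x,x'}\big[F(x)F(x')e^{-\omega^2|x-x'|^2/d}\big]\le C\|F\|_2^2\,e^{-c\omega^2}.
$$
The last step uses Cauchy–Schwarz and the bound $\Pr(|x-x'|^2\le d/\kappa)\le e^{-cd}$. That bound follows from Gaussian concentration, because $\mathbb E|x-x'|^2=2R^2\ge2d/\kappa$. If $\omega^2/\log d$ is large enough, Markov's inequality shows that both off-diagonal parts typically have Frobenius norm at most $1$. This proves (25).

Use coordinates for $a$ that are orthonormal for $|\cdot|_*$. Define $md\times d$ matrices $A_1(x)$ and $A_2(x)$ by $A_1^\top a=v_a(x)$ and $A_2^\top a=\nabla f_a(x)$, and put
$$
H(x)=-\tfrac12(A_1A_2^\top+A_2A_1^\top).
$$
The quadratic form of $H$ is $-v_a^\top\nabla f_a$. By (2), its mean is $\|f_a\|_2^2\ge S_\tau(f_a)\ge c|a|_*^2$. Thus $\mathbb E_pH\succeq cI$.

We have $\|A_1\|^2\le m$ everywhere, and $\|A_2\|^2\le CL$ on $\Omega$ by (21). So $\|H\mathbf 1_\Omega\|\le CL$. By (25),
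$$
\mathbb E[H^2\mathbf 1_\Omega]\preceq\tfrac12\big(CL\,\mathbb EA_1A_1^\top+m\,\mathbb EA_2A_2^\top\big)\preceq CL\,I.
$$
By (15), truncation to $\Omega$ changes the mean of $H$ by $o(1)$, and all particles lie in $\Omega$ except with probability $ne^{-4d}$. Part 3 of Theorem 1 now gives $\hat\mu H\succ0$, except with probability $1/(2n)$. We include this event in $\mathcal E$. The total failure probability is then at most $1/n$.

SVGD with kernel $\hat k$ reads $\dot x_i=\frac2mv_g(x_i)$. Since $\sum_\ell a_\ell^\top g_\ell=\hat\mu f_a$ for every $a$,
$$
\frac{d}{dt}\,\frac{|g|^2}2=\frac2m\,\hat\mu\big(v_g^\top\nabla f_g\big).
$$
Fix a configuration $X^*$ in $\mathcal E$. By continuity, there is a closed ball around $X^*$ on which $\operatorname{rank}\Phi=m$ and $\hat\mu H$ is uniformly positive definite. While a trajectory stays in this ball, $|g|$ decays exponentially, and the speed of the trajectory is at most a fixed multiple of $|g|$. Its length is therefore at most a fixed multiple of the initial value of $|g|$. Since $g(X^*)=0$, a trajectory that starts close enough to $X^*$ never leaves the ball. It converges exponentially fast to a point of the ball at which $g=0$. This proves part 3.

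### C.4 Approximation by the Matching Set

It remains to prove (7), by the usual sampling argument for random features. Every $v\in\mathcal H$ has a representation
$$v=\sqrt2\,\mathbb E_{w,b}[a(w,b)\phi_{w,b}],\qquad\mathbb E|a(w,b)|^2=\|v\|_{\mathcal H}^2.$$
Differentiating under the expectation gives $\mathcal P^\top v=\mathbb E_{w,b}F_{w,b}$, where $F_{w,b}=\sqrt2\,a(w,b)^\top\mathcal P\phi_{w,b}$. By (16),
$$\|F_{w,b}\|_2\le\sqrt2(\sqrt\kappa+|w|)\,|a(w,b)|.$$
The function $\hat f=\frac1m\sum_\ell F_{w_\ell,b_\ell}\mathbf 1\{|w_\ell|\le2\omega\}$ belongs to $\mathcal F^*$. As an $L^2(p)$-valued average of independent terms, it has variance at most $C\omega^2\|v\|_{\mathcal H}^2/m$. By Cauchy–Schwarz, its bias satisfies
$$
\|\mathbb E\hat f-\mathcal P^\top v\|_2^2\le2\|v\|_{\mathcal H}^2\,\mathbb E\big[(\sqrt\kappa+|w|)^2\mathbf 1\{|w|>2\omega\}\big]\le C\omega^2e^{-cd}\|v\|_{\mathcal H}^2.
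$$
Since $m\le d^r$, adding the two bounds proves (7). ∎
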